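# Worst-case Ratios for the TSP, One Graph at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case ratio $t(G)$ between the shortest tour and the subtour bound when the graph $G$ is fixed and only the costs vary. If the subtour polyhedron of $G$ is integral, and in particular if $G$ is series-parallel, we show that $t(G)$ is the strength of the best 3-path inequality on a theta subgraph of $G$. On these graphs the values form a set of order type $\omega^3$, which begins $1,\frac{10}{9},\frac98,\frac{26}{23},\dots$ and first accumulates at $\frac87$. On arbitrary graphs the values are well-ordered and have no maximum. Hence no finite instance attains the integrality gap of the subtour relaxation, whatever that gap may be.

## 1 Introduction

Cutting-plane algorithms for the travelling salesman problem (TSP) can draw on many classes of valid inequalities. Goemans [9] ranked these classes by their *strength*, the largest factor by which they can raise the subtour bound. He found $\frac{10}{9}$ for combs, $\frac87$ for clique trees and $\frac43$ for path inequalities. These figures are suprema over all graphs, and a given graph may have no room for the configurations that produce them. We therefore ask:

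> Which inequality is the strongest on a given graph, and which numbers occur as its strength?

Write $t(G)$ for this strength. Earlier work concerns mostly the two ends of its range. Fonlupt and Naddef [8] characterized the graphs with $t(G)=1$. Benoit and Boyd [1] and Boyd and Elliott-Magwood [2] computed $t(K_n)$ for $n\le 12$, and Zhong [18] bounded the ratio for the fractional solutions conjectured to be worst. For series-parallel graphs, results of Cornuéjols et al. [5] and Monma et al. [14] combine to give $t(G)\le\frac43$.

We determine $t(G)$ for every graph whose subtour polyhedron is integral. The answer, denoted $\theta(G)$, depends only on the lengths of three paths with common ends. We also study the ratio $t_I(G)$ between the shortest tour and the cheapest 2-edge-connected spanning multigraph. For general graphs we obtain structural results on $t(G)$, but an exact formula remains a conjecture. Table 1 lists the results, in the notation of Section 2.

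Table 1: Worst-case ratios of graphs.

| Graphs | Result | Ref. |
|---|---|---|
| Integral subtour polyhedron | $t(G)=\theta(G)$ | Cor. 5 |
| | the values below $\frac87$ are $\frac{8h+2}{7h+2}$, $h\ge0$ | Cor. 5 |
| No $K_4^*$ minor | $t_I(G)=\theta(G)$ | Thm. 4 |
| No path on $k$ vertices, $k$ fixed | $t$ takes finitely many values | Thm. 3 |
| All graphs | $\theta(G)\le t_I(G)\le\theta_3(G)$ | Thm. 4 |
| | the values of $t$ are well-ordered, with no maximum | Thm. 3 |

Section 2 fixes notation and states the results we use. Section 3 treats arbitrary graphs, and Section 4 proves the exact formula. Section 5 discusses consequences, and Section 6 proposes a general formula.

## 2 Background material

Graphs and their minors are connected and loopless, and may have parallel edges. A *bond* is a cut $\delta(S)$ whose two sides are both connected. An edge set is *even* if every vertex has even degree in it.

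A *tour* of $G=(V,E)$ is a vector in $\mathbb Z_+^E$ with even degrees and connected spanning support. Let $GTSP(G)$ be the convex hull of the tours, and let
$$SP(G)=\{x\in\mathbb R_+^E:\ x(\delta(S))\ge2\ \text{ for }\emptyset\ne S\subsetneq V\}.$$
Let $SP_I(G)$ be the convex hull of the integral points of $SP(G)$. All three polyhedra are of blocking type. Define
$$t(G)=\min\{\alpha:\alpha\, SP(G)\subseteq GTSP(G)\},\qquad t_I(G)=\min\{\alpha:\alpha\, SP_I(G)\subseteq GTSP(G)\}.$$
Both are 1 for a single vertex. By Lemma 1 and Theorem 2 of [9], $t(G)$ is the maximum over $c\ge0$ of the ratio between the cheapest tour and the subtour bound. It is also the largest strength of a facet of $GTSP(G)$.

The integrality gap of the metric TSP is $\alpha^*=\sup_G t(G)$. It is known that $\frac43\le\alpha^*<\frac32$ [12], and Conjecture 1 of [9] asserts that $\alpha^*=\frac43$.

A *theta* consists of three internally disjoint paths with the same two ends. We consider only thetas whose paths have $\ell_1,\ell_2,\ell_3\ge3$ edges. Put $r(\ell)=\ell/(\ell-2)$, a decreasing function, and let
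$$\theta_k(G)=\max\left(1+\frac1{r(k\ell_1)+r(k\ell_2)+r(k\ell_3)}\right),\qquad\theta(G)=\theta_1(G).$$
The maximum is over the theta subgraphs of $G$, and is taken to be 1 if there are none.

Let $\Theta$ be the theta with lengths $3,3,3$. Deleting one branch vertex of $\Theta$ and joining its three neighbours by a triangle gives the *pyramid*. Doing this at both branch vertices gives the *prism*. Finally, $K_4^*$ is $K_4$ with every edge replaced by a path of three edges.

We use the following results.

- **(A)** $t(G)=1$ if and only if $G$ has no prism, pyramid or $\Theta$ minor [8].
- **(B)** $SP(G)$ is integral if and only if $G$ has no prism or pyramid minor [4]. Integrality for series-parallel graphs goes back to [5].
- **(C)** The minimum of $c\ge 0$ over $SP(G)$ equals the minimum of the shortest path costs over the subtour polytope, with degree equations, of the complete graph on $V$ [10]. Every vertex of that polytope has a coordinate equal to 1 [3].
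- **(D)** In every infinite sequence of graphs, some graph is a minor of a later one [17].
- **(E)** If $H$ is 2-connected and has no $K_4$ minor, then for every edge $uv$ the graph $H-uv$ is a series-parallel network with terminals $u,v$ [6].
- **(F)** If $q\ge0$ has sum at least 1 on every cut with an odd number of edges, there is a random even edge set $C$ with $\Pr[e\notin C]\le q_e$ for all $e$ [7].
- **(G)** A 6-edge-connected graph has three edge-disjoint spanning trees [16].

## 3 The worst-case ratio of a graph

**Lemma 1** *If $G'$ is a minor of $G$, then $t(G')\le t(G)$ and $t_I(G')\le t_I(G)$.*

**Proof:** The polyhedra of $G-e$ are the faces $x_e=0$ of those of $G$, which settles deletion. For contraction, a point of $SP(G/e)$ extends to a point of $SP(G)$ by setting $x_e=2$, with 0 on edges parallel to $e$. This extension preserves integrality. In the other direction, every tour of $G$ projects to a tour of $G/e$. □

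**Lemma 2** *For every graph, $\theta(G)\le t_I(G)\le t(G)$.*

**Proof:** The second inequality holds because $SP_I(G)\subseteq SP(G)$. For the first, Lemma 1 allows us to assume that $G$ is a theta. Give the edges of the $i$th path cost $1/(\ell_i-2)$. The all-ones vector costs $R=\sum_i r(\ell_i)$.

In a tour, the multiplicities along each path have a common parity, and on at least one path they are even. Such a path has at most one unused edge, so it costs at least $2(\ell_i-1)/(\ell_i-2)=r(\ell_i)+1$. A path with odd multiplicities costs at least $r(\ell_i)$. Hence every tour costs at least $R+1$. □

These costs are the coefficients of the 3-path inequality of [5] with $n_i=\ell_i-1$, and $1+1/R$ is the strength computed in [9, Theorem 5]. If the theta is a subgraph of $G$, assign the remaining vertices to its vertices so that every class is connected. This gives a 3-path inequality of the same strength on $G$.

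**Theorem 3** *Let $\Sigma$ be the set of all values $t(G)$.*

1. *$\Sigma$ is well-ordered, and its two smallest elements are $1$ and $\frac{10}{9}$.*
2. *If $G$ has $n$ vertices and $t(G)>1$, then some graph $G'$ on at most $2n-2$ vertices has $t(G')>t(G)$. In particular $\alpha^*\notin\Sigma$.*
3. *For each $k$, the graphs with no path on $k$ vertices give only finitely many elements of $\Sigma$.*

By (D) and Lemma 1, $\Sigma$ has no infinite strictly decreasing sequence. On each graph named in (A), put $\frac12$ on the triangle edges and 1 elsewhere. This point of $SP$ gives the value 9 in a three-tooth comb inequality with right-hand side 10. Hence $t(G)>1$ implies $t(G)\ge\frac{10}{9}$. Corollary 5 below gives $t(\Theta)=\frac{10}{9}$, which completes item 1.

### 3.1 There is no worst graph

The construction is in the spirit of the compositions of Naddef and Rinaldi [15], applied to an arbitrary instance.

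**Proof of item 2:** Choose costs attaining $t(G)$. Contract the edges of cost zero and pass to shortest path costs. This gives positive costs $c$ on a complete graph $K$ with at most $n$ vertices. Its optimal tour cost $T$ and subtour bound $L$ satisfy $T/L=t(G)$. By (C), some optimal $x\in SP(K)$ has $x_e=1$ for an edge $e=uv$. Note that $L\ge2c_e$.

Form $G'$ from two copies of $K-e$ by identifying the two copies of $u$ and the two copies of $v$. Place $x$ on both copies. A cut separating $u$ from $v$ receives at least 1 from each copy. Any other cut receives at least 2 from one of them. So the subtour bound of $G'$ is at most $2(L-c_e)$.

Let $y_1,y_2$ be the restrictions of a tour of $G'$ to the two copies. In $y_i$, every vertex of the copy is connected to $u$ or $v$. The degrees of $u$ and $v$ in $y_1$ and $y_2$ all have the same parity.

- If they are odd, adding $e$ to either $y_i$ gives a tour of $K$. So each $y_i$ costs at least $T-c_e$.
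- If they are even, one of the two, say $y_1$, connects $u$ to $v$ and is a tour of $K$. Adding two copies of $e$ to $y_2$ also gives a tour of $K$.

In both cases the total cost is at least $2(T-c_e)$. Since $T>L>c_e>0$,
$$t(G')\ \ge\ \frac{T-c_e}{L-c_e}\ >\ \frac TL .\qquad\square$$

### 3.2 Graphs without long paths

Call $G$ *critical* if $t(G)>1$ and every proper minor has a smaller ratio. Every value above 1 is attained on a critical minor. Critical graphs are simple, since deleting a parallel edge does not change $t$.

**Proof of item 3:** We first show that for all $a,b$ there is an $M(a,b)$ with the following property. If $G$ is critical and $X$ is a nonempty set of at most $a$ vertices, then $G-X$ has at most $M(a,b)$ *small* components, meaning those with at most $b$ vertices.

Choose $c$ attaining $t(G)$, and an optimal vertex $x$ of $SP(G)$. For a component $K$ of $G-X$, let $x_K$ be the restriction of $x$ to the set $E_K$ of edges meeting $K$. For $Y\subseteq X$ put
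$$f_K(Y)=\min_{S\subseteq K}x_K(\delta(Y\cup S)),$$
and fix a minimizer $S_{K,Y}$. The subtour constraints are equivalent to
$$x_K(\delta(S))\ge2\qquad(\emptyset\ne S\subseteq K),\tag{1}$$
$$x(\delta(Y)\cap E[X])+\sum_K f_K(Y)\ge2\qquad(\emptyset\ne Y\subsetneq X).\tag{2}$$

Let $Q_K$ be the polyhedron of nonnegative vectors on $E_K$ that satisfy (1) and for which every $S_{K,Y}$ remains a minimizer. Each $f_K(Y)$ is linear on $Q_K$. For small $K$, the system defining $Q_K$ has at most $b(a+b)$ variables, coefficients in $\{0,\pm1\}$ and integral right-hand sides. Its vertices therefore have coordinates in $\frac1D\mathbb Z$ for some $D=D(a,b)$.

Call a small component *regular* if $x_K$ is a vertex of $Q_K$. At most $2^a$ small components are irregular. Indeed, each irregular one has a direction $d_K\ne0$ with $x_K\pm d_K\in Q_K$. Among more than $2^a$ such directions, some nontrivial combination leaves every left-hand side of (2) unchanged. This is impossible at a vertex $x$.

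For regular $K$, the value $f_K(Y)$ is either 0 or at least $1/D$. For each $Y$, mark $2D$ regular components with $f_K(Y)>0$, or all of them if there are fewer. Deleting any unmarked regular components preserves (1) and (2).

Let $G_K$ be the graph with edge set $E_K$ obtained by identifying the vertices of $X$. Let $y_K$ be a cheapest tour of $G_K$. Viewed in $G$, it has odd degree on some subset of $X$.

Set $M(a,b)=2^{a+1}(D+1)$. If there are more small components than this, then more than $2^a$ are regular and unmarked. Two of these, $K$ and $K'$, give the same subset of $X$.

The restriction of $x$ to $G_0=G-K-K'$ lies in $SP(G_0)$, so $G_0$ is connected. Consequently $G_0$, $G_K$ and $G_{K'}$ are proper minors of $G$. By (1), $x_K\in SP(G_K)$ and $x_{K'}\in SP(G_{K'})$. A cheapest tour of $G_0$ together with $y_K+y_{K'}$ is a tour of $G$ of cost at most
$$\max\{t(G_0),t(G_K),t(G_{K'})\}\,cx<t(G)\,cx .$$
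This contradiction establishes the property.

Now let $G$ be critical with no path on $k$ vertices, and take a depth-first search tree. If $X$ consists of a vertex $v$ and its ancestors, then $|X|<k$, and the subtrees of the children of $v$ are components of $G-X$. If these subtrees have at most $b$ vertices each, the subtree of $v$ has at most $1+bM(k,b)$ vertices. Induction on the height bounds $|V(G)|$ in terms of $k$. Having no path on $k$ vertices is inherited by minors, so item 3 follows. □

## 4 Exact ratios

**Theorem 4** *Every graph satisfies $\theta(G)\le t_I(G)\le\theta_3(G)$. If $G$ has no $K_4^*$ minor, then $t_I(G)=\theta(G)$.*

**Corollary 5**

1. *If $SP(G)$ is integral, in particular if $G$ is series-parallel, then $t(G)=\theta(G)$.*
2. *On these graphs, the values of $t$ other than 1 are exactly the numbers*
$$1+\frac1{3+2\left(\frac1{h_1}+\frac1{h_2}+\frac1{h_3}\right)},\qquad h_1,h_2,h_3\in\{1,2,\dots\}.$$
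*They have order type $\omega^3$ and first accumulate at $\frac87$. Those below $\frac87$ are $\frac{8h+2}{7h+2}$, $h\ge1$.*
3. *For arbitrary graphs, $t_I(G)=\theta(G)$ whenever $\theta(G)<\frac76$.*
4. *A sequence of graphs satisfies $t_I(G_j)\to\frac43$ if and only if the $G_j$ contain thetas whose shortest path length tends to infinity.*

Item 1 follows from (B), because the pyramid is a minor of $K_4^*$.

For item 2, put $h_i=\ell_i-2$. Each value is attained by the corresponding theta. Let $U_j$ be the set of sums of $j$ reciprocals of positive integers, with $U_0=\emptyset$. Then $U_1\subseteq U_2\subseteq U_3$, and the limit points of $U_j$ form $U_{j-1}\cup\{0\}$. They are approached only from above. Thus $U_3$ in decreasing order has type $\omega^3$. Its largest limit point is 2, and its elements above 2 are the numbers $2+\frac1h$.

For item 3, a graph with a $K_4^*$ minor contains a theta with lengths at least $3,6,6$, and so has $\theta\ge\frac76$. Item 4 follows from the two bounds in Theorem 4.

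Like Monma et al. [14], we prove the theorem by doubling edges to correct parity. Like Mömke and Svensson [13], we then remove some doubled edges. The exact constant comes from Lemma 8, which makes all the required removals possible at once.

### 4.1 Reduction to a skeleton

To prove $t_I(G)\le1+\varepsilon$, it suffices to find, for each vertex $x$ of $SP_I(G)$, a random tour with expectation at most $(1+\varepsilon)x$. We may treat the blocks of the support of $x$ separately.

A bridge of the support has $x_e=2$ and is its own tour. An edge on a cycle of the support has $x_e=1$, since otherwise $x\pm\chi^e$ would both be feasible. A block that is a cycle is also its own tour. So consider a 2-connected block $F$ that is not a cycle, with $x=1$ on $F$.

Two edges of $F$ are *in series* if they are equal or form a cut. This is an equivalence relation, and every even edge set is a union of classes. Let $\ell_e$ be the size of the class of $e$. Then
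$$\ell_e\ge3\qquad\text{for all }e\in E(F).\tag{3}$$
Indeed, a class $\{e\}$ would make $x\pm\chi^e$ feasible. A class $\{e,f\}$ would make $x\pm(\chi^e-\chi^f)$ feasible.

Contract all but one edge of each class, and call the resulting graph $H$ the *skeleton*. Its cuts are cuts of $F$, so it is 3-edge-connected. Its even edge sets correspond bijectively to those of $F$, and the correspondence preserves inclusion. Cycles therefore correspond to cycles, and $H$ is 2-connected. Here we count a bundle of parallel edges as 2-connected.

**Lemma 6**

1. *If three edges $e,f,g$ lie in a common bond of $H$, then $F$ contains a theta whose paths have at least $\ell_e,\ell_f,\ell_g$ edges.*
2. *If $H$ has a $K_4$ minor, then $F$ has a $K_4^*$ minor.*

**Proof:** The bond is also a bond of $F$. On each of its sides, take a minimal tree joining the ends of $e,f,g$. This gives three internally disjoint paths with common ends, one through each edge. Every cycle through $e$ contains the class of $e$, and the two cycles formed with the path through $e$ share only that path. So this path contains the whole class. The same holds for $f$ and $g$.

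For item 2, $F$ contains a subdivision of $K_4$. By the same argument, each of its six paths contains a whole class. Now apply (3). □

**Lemma 7** *Let $(C,D)$ be a random pair of disjoint edge sets of $H$, with $C$ even and $H-D$ connected. Then $F$ has a random tour in which each edge of the class of $e\in E(H)$ has expected multiplicity*
$$1+\Pr[e\notin C]-\frac2{\ell_e}\Pr[e\in D].\tag{4}$$

**Proof:** Use the classes of $C$ once and all other classes twice. From each class of $D$, choose one edge uniformly and remove both its copies. All degrees are even, and the expectation is (4).

Suppose the removed edges contain a cut of $F$. Replace each edge of this cut by the representative of its class. The resulting set still meets every cycle in an even number of edges. It is therefore a cut of $H$ contained in $D$, a contradiction. □

### 4.2 Series-parallel skeletons

**Lemma 8** *Let $H$ be 2-connected and 3-edge-connected, with no $K_4$ minor. Let $q\ge0$ satisfy $q_e+q_f+q_g\ge1$ for every three distinct edges in a common bond. Then there is a random connected spanning even subgraph $C$ with $\Pr[e\notin C]\le q_e$ for all $e$.*

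**Proof:** Let $e_0$ minimize $q$, and put $\mu=\min\{q_{e_0},\frac13\}$. For $e\ne e_0$ put $\hat q_e=\min\{q_e,1-2\mu\}$. Then $\mu\le\hat q_e\le1-2\mu$, and
$$\hat q_e+\hat q_f\ge1-\mu\quad\text{whenever }e_0,e,f\text{ are distinct edges of a common bond.}\tag{5}$$
If either value equals $1-2\mu$, this follows because the other is at least $\mu$. Otherwise $\mu=q_{e_0}$, and (5) is the hypothesis.

By (E), $H-e_0$ is built from single edges by binary series and parallel compositions. For a network $N$ in this construction, let $a(N)=\min_{e\in N}\hat q_e$. Call $N$ *thin* if one edge separates its terminals, and *thick* otherwise. We need two facts.

*(a) In a series composition, at most one part is thin.* Otherwise the two separating edges would cut the middle vertex off from the terminals, and hence would disconnect $H$.

*(b) In a parallel composition of $N_1$ and $N_2$, we have $a(N_1)+a(N_2)\ge1-\mu$.* Consider bonds of a network that separate its terminals. In a series composition, such a bond of either part is one of the whole. In a parallel composition, such bonds of the two parts combine into one. By induction, every edge of a network lies in such a bond. It follows that any $e\in N_1$ and $f\in N_2$ lie in a common such bond of $H-e_0$. Adding $e_0$ gives a bond of $H$, so (5) applies.

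Call $A\subseteq E(N)$ *admissible* if it connects every vertex of $N$ to a terminal, and either is even or has exactly the two terminals as odd vertices. In the latter case call $A$ *odd*. An odd admissible set connects all of $N$.

A *$p$-solution* is a random admissible set that is even with probability $p$ and omits each edge $e$ of $N$ with probability at most $\hat q_e$. We prove by induction:

- (i) $N$ has a $p$-solution for every $p\in[\mu,a(N)]$.
- (ii) If $N$ is thick, then for every $p\in[\mu,1-2\mu]$ it has a $p$-solution that always connects $N$.

Note that (ii) implies (i).

*Single edge.* The network is thin. Omit the edge with probability $p$.

*Series composition.* Take $p$-solutions of the two parts, using (ii) on every thick part. Couple them so that they always have the same parity. If both parts are thick, their union proves (ii). Otherwise $N$ is thin, and by (a) exactly one part is thick. That part connects the middle vertex to a terminal, so the union is admissible. This proves (i).

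*Parallel composition.* Let $p\in[\mu,1-2\mu]$. By (b),
$$2\mu\le1-p\le a(N_1)+a(N_2).$$
We can therefore choose $p_i\in[\mu,a(N_i)]$ with $p_1+p_2=1-p$. Take $p_i$-solutions of the parts, and couple them so that they are never both even. At least one is then odd, so their union connects $N$. The union is even exactly when both are odd, which has probability $p$. This proves (ii).

Finally, $H-e_0$ is thick because $H$ is 3-edge-connected. Take a $\mu$-solution from (ii), and add $e_0$ whenever it is odd. The result is even, connected and spanning, and it omits $e_0$ with probability $\mu\le q_{e_0}$. □

### 4.3 Proof of Theorem 4

The lower bound is Lemma 2.

Suppose that $G$ has no $K_4^*$ minor. By Lemma 6, the skeleton $H$ has no $K_4$ minor. Put $\varepsilon=\theta(G)-1$ and $q_e=\varepsilon\, r(\ell_e)$. Lemma 6 and the definition of $\theta(G)$ give $q_e+q_f+q_g\ge1$ for any three edges in a common bond.

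Take $C$ from Lemma 8. Since $C$ is connected and spanning, we may apply Lemma 7 with $D=E(H)\setminus C$. Then (4) is at most
$$1+\varepsilon\, r(\ell_e)\left(1-\frac2{\ell_e}\right)=1+\varepsilon .$$
Hence $t_I(G)=\theta(G)$.

For an arbitrary graph, put $\varepsilon=\theta_3(G)-1$ and $q_e=\varepsilon\, r(3\ell_e)$. Every cut of $H$ contains a bond, which has at least three edges. By Lemma 6, $q$ has sum at least 1 on every cut. Take $C$ from (F).

We now reconnect the components of $C$ by a random tree, as is done for uniform covers in [11]. Contracting them leaves a single vertex or a 3-edge-connected graph. In the latter case, double every edge and apply (G). This gives a random spanning tree that contains each edge with probability at most $\frac23$.

Let $D$ consist of the edges lying neither in $C$ nor in this tree. Then $H-D$ is connected and $\Pr[e\in D]\ge\frac13\Pr[e\notin C]$. So (4) is at most
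$$1+\varepsilon\, r(3\ell_e)\left(1-\frac2{3\ell_e}\right)=1+\varepsilon .\qquad\square$$

## 5 Interpretation

1. When $SP(G)$ is integral, no valid inequality is stronger than the best 3-path inequality on $G$. The row $\frac{8h+2}{7h+2}$ that Goemans obtained for clique trees with $h$ handles also acquires a second meaning. It lists all the ratios strictly between 1 and $\frac87$ that these graphs can have. The $h$th one is attained by the theta with lengths $3,3,h+2$.

2. The bound $\frac43$ of Monma et al. [14] is known to be approached by long thetas. Item 4 of Corollary 5 is a converse: on a sequence of graphs without long thetas, $t_I$ stays bounded away from $\frac43$.

3. By Theorem 3, the conjecture $\alpha^*=\frac43$ is equivalent to the strict inequality $t(G)<\frac43$ for every $G$. A single finite instance of ratio exactly $\frac43$ would refute it. Whatever the value of $\alpha^*$, we have $t(K_{2n-2})>t(K_n)$ for all $n\ge6$, and graphs whose ratios approach $\alpha^*$ must contain arbitrarily long paths.

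## 6 Concluding remarks

Our exact formula for $t(G)$ does not cover graphs whose subtour polyhedron has fractional vertices. For them, thetas alone cannot suffice: the prism has $\theta=1$ and $t\ge\frac{10}{9}$.

Define a *3-path graph* with parameters $\ell_1,\ell_2,\ell_3\ge3$ to be a theta with these lengths in which none, one or both branch vertices are replaced by triangles, as in Section 2.

**Conjecture** *For every graph $G$, the ratio $t(G)$ is the maximum of $1+1/\big(r(\ell_1)+r(\ell_2)+r(\ell_3)\big)$ over the 3-path graphs that are minors of $G$, and is 1 if there are none.*

This statement contains the theorem of Fonlupt and Naddef, the values of $t(K_n)$ conjectured by Benoit and Boyd, and the $\frac43$ conjecture. Corollary 5 proves it for all graphs with no prism or pyramid minor. Two smaller steps would be to show that $\frac87$ is the first limit point of all of $\Sigma$, and to prove $t_I(G)=\theta(G)$ without excluding $K_4^*$.

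## References

[1] G. Benoit and S. Boyd. Finding the exact integrality gap for small traveling salesman problems. *Mathematics of Operations Research*, 33:921–931, 2008.

[2] S. Boyd and P. Elliott-Magwood. Structure of the extreme points of the subtour elimination polytope of the STSP. *RIMS Kôkyûroku Bessatsu*, B23:33–47, 2010.

[3] S. Boyd and W. Pulleyblank. Optimizing over the subtour polytope of the travelling salesman problem. *Mathematical Programming*, 49:163–187, 1991.

[4] M. Conforti, S. Fiorini, and K. Pashkovich. Cut dominants and forbidden minors. *SIAM Journal on Discrete Mathematics*, 30, 2016. arXiv:1502.07714.

[5] G. Cornuéjols, J. Fonlupt, and D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Mathematical Programming*, 33:1–27, 1985.

[6] R. J. Duffin. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications*, 10:303–318, 1965.

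[7] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5:88–124, 1973.

[8] J. Fonlupt and D. Naddef. The traveling salesman problem in graphs with some excluded minors. *Mathematical Programming*, 53:147–172, 1992.

[9] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

[10] M. X. Goemans and D. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60:145–166, 1993.

[11] A. Haddadan, A. Newman, and R. Ravi. Shorter tours and longer detours: Uniform covers and a bit beyond. arXiv:1707.05387.

[12] A. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. arXiv:2105.10043.

[13] T. Mömke and O. Svensson. Removing and adding edges for the traveling salesman problem. *Journal of the ACM*, 63, 2016.

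[14] C. Monma, B. Munson, and W. Pulleyblank. Minimum-weight two-connected spanning networks. *Mathematical Programming*, 46:153–171, 1990.

[15] D. Naddef and G. Rinaldi. The symmetric traveling salesman polytope and its graphical relaxation: Composition of valid inequalities. *Mathematical Programming*, 51:359–400, 1991.

[16] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36:445–450, 1961.

[17] N. Robertson and P. D. Seymour. Graph minors. XX. Wagner's conjecture. *Journal of Combinatorial Theory, Series B*, 92:325–357, 2004.

[18] X. Zhong. Lower bounds on the integrality ratio of the subtour LP for the traveling salesman problem. arXiv:2102.04765.
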